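# Detecting Abrupt Changes in Pairwise Comparison Data on Arbitrary Graphs with Unbounded Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for change point localization in the Bradley-Terry-Luce (BTL) model deteriorate when the scores are widely spread or the comparison graph is poorly connected. We ask what is possible when neither is controlled. Pairs are drawn independently and uniformly from a known graph on $n$ items, and the size $\varepsilon$ of a change is the average absolute change in the winning probabilities. Up to logarithmic factors, a spacing of $\sqrt n\,\varepsilon^{-2}\exp\{2\sqrt{\log n\,\log(2/\varepsilon)}\}$ between change points suffices on every graph and for all scores. Our procedure uses Borda counts within the pieces of an edge partition, which we find by exhaustive search. The exponential factor can be replaced by a polynomial in $1/\varepsilon$ if the graph is complete or the scores are bounded, but not in general. For large $n$ and $n^{-1/500}\le\varepsilon\le(\log_2n)^{-72}$, we construct graphs on which its exponent is necessary up to a factor $O(\sqrt{\log\log n})$. For small fixed $\varepsilon$, we construct graphs on which $\sqrt n$ times any power of $\log n$ is not enough.

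## 1 Introduction

The BTL model (Bradley and Terry, 1952; Luce, 1959) assigns a score $\theta_i$ to each of $n$ items and postulates that
$$\mathbb P(i\text{ beats }j)=\psi(\theta_i-\theta_j),\qquad \psi(x)=1/(1+e^{-x}).\tag{1}$$
Li, Wang and Rinaldo (2022) studied a stream of $T$ comparisons on random edges of a graph $\mathcal G=([n],E)$, in which the scores change $K$ times. They localize changes of Euclidean size $\kappa$, spaced $\Delta$ apart, provided that
$$\Delta\kappa^2\gg p_{lb}^{-4}\,K\,\frac{|E|\,n\,d_{\max}}{\lambda_2^2}\log(Tn).\tag{2}$$
Here $d_{\max}$ is the maximal degree and $\lambda_2$ the algebraic connectivity of $\mathcal G$. The factor $p_{lb}=\psi(-2B)$ is set by the *dynamic range* $B$, an upper bound on $\|\theta\|_\infty$.

Some dependence on the graph and on $B$ is inevitable in (2), because a large change in the scores may barely move the winning probabilities. Suppose, however, that the winning probabilities do move. Can the topology and the dynamic range still conceal the change?

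The appendix of that paper examines two statistics that do not involve $B$. One is the Borda count, the number of wins minus losses, which it considers only on the complete graph. The other, due to Rastogi et al. (2022), applies to any graph but vanishes until a pair is compared repeatedly. On a dense graph that takes order $n$ comparisons, and (2) also forces $\Delta\gtrsim n$. We show that $n^{1/2+o(1)}$ comparisons always suffice to detect a change of fixed size, and that the $o(1)$ comes from the two obstacles acting together.

**Contributions**

- **A guarantee for all graphs and all scores.** We split the edges into pieces and record each item's Borda count within each piece. This interpolates between the two statistics above, which correspond to one piece and to one piece per edge. The resulting rates (Theorem 1) involve neither the topology of $\mathcal G$ nor $B$. They contain instead the factor $W=\exp\sqrt{\log n\,\log(2/\varepsilon)}$.

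- **Lower bounds.** With bounded scores, or on the complete graph, a spacing of $\sqrt n\,\mathrm{poly}(1/\varepsilon)\log(Tn)$ suffices (Theorem 2). We prove that no bound of this form holds in general. For $n^{-1/500}\le\varepsilon\le(\log_2n)^{-72}$, some graphs require a spacing of $\sqrt n\,W^{c/\sqrt{\log\log n}}$. Even for a small constant $\varepsilon$, the loss over $\sqrt n$ can exceed every power of $\log n$ (Theorem 3).

**Related work**

Han and Lee (2024) extend the model of Li, Wang and Rinaldo (2022) to covariates and prove consistency of a description length criterion. Rastogi et al. (2022) study two-sample testing on the complete graph. With $k\ge2$ comparisons per pair, they attain the squared radius $1/(kn)$ without model assumptions, and prove the lower bound $1/(kn^{3/2})$ for the BTL model. Makur and Singh (2025) test goodness of fit of the BTL model. Chen, Gao and Zhang (2022) rank items with widely spread scores by grouping them into leagues learned from the outcomes. Our pieces depend on the graph alone, as most items may never play. We know of no earlier detection guarantee with $o(n)$ comparisons that is uniform over graphs and scores.

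Several of our tools are borrowed.

- The pieces are the $\alpha$-maximal subgraphs of extremal graph theory (Tomon, 2024), and the projection on gradients is that of Jiang et al. (2011).
- On the complete graph, Proposition 2 is essentially the known bound on the size of an acyclic flow (see Karger and Levine, 1998). It is analogous to the robust Chow parameter theorem (De et al., 2014).
- The scan combines inner products of independent means (Chen and Qin, 2010) with the narrowest-over-threshold rule (Baranowski, Chen and Fryzlewicz, 2019).
- The lower bound uses the maximum entropy property of the BTL model (Joe, 1988), a birthday argument as in distribution testing (Paninski, 2008), and variants of the short code graph (Barak et al., 2015; Barak, Kothari and Steurer, 2019).

## 2 Model and assumptions

Let $\mathcal G=([n],E)$ be a known connected simple graph with $n\ge2$, and write its edges as $(i,j)$ with $i<j$. For $u,v\in\mathbb R^E$ we use the normalized quantities
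$$\langle u,v\rangle=\frac1{|E|}\sum_eu_ev_e,\qquad\|u\|_2^2=\langle u,u\rangle,\qquad\|u\|_1=\frac1{|E|}\sum_e|u_e|.$$
For $\theta\in\mathbb R^n$, define $\nabla\theta$ and $P(\theta)$ in $\mathbb R^E$ by $(\nabla\theta)_{ij}=\theta_i-\theta_j$ and $P(\theta)_{ij}=\psi(\theta_i-\theta_j)$.

Independently for each $t\in[T]$, we observe a uniform edge $e_t\in E$ and an outcome $y_t\sim\mathrm{Bernoulli}(P(\theta^*(t))_{e_t})$. There are unknown times $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$ such that $\theta^*(t)$ is constant on each $(\eta_k,\eta_{k+1}]$. The scores are arbitrary real vectors. The jumps are
$$F_k=P(\theta^*(\eta_k+1))-P(\theta^*(\eta_k)),\qquad k\in[K].$$
We assume that $\eta_{k+1}-\eta_k\ge\Delta$ and $\|F_k\|_1\ge\varepsilon$ for all $k$, where $\varepsilon\in(0,1]$, and we set
$$W=\exp\sqrt{\log n\,\log(2/\varepsilon)}.$$
The letters $c$ and $C$ denote positive absolute constants.

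**Remark 1.** The quantity $\|F_k\|_1$ is the total variation distance between one observation before the change and one after it. Since $\|F_k\|_2^2\le\|F_k\|_1\le\|F_k\|_2$, our results transfer to jumps measured in $\|\cdot\|_2$. The upper bounds then hold with $\varepsilon^2$ in place of $\varepsilon$, and the lower bounds are unchanged.

## 3 Main results

The first step of our procedure uses only the graph.

> **Algorithm 1: Edge partition.**
>
> **Input:** $\mathcal G$ and $\alpha>0$. Set $E_1=E$.
>
> For $i=1,2,\dots$, while $E_i\ne\emptyset$:
> 1. Choose a nonempty $V_i\subseteq[n]$ that maximizes $e_i(V)/|V|^{1+\alpha}$, where $e_i(V)$ counts the edges of $E_i$ inside $V$.
> 2. Let the piece $H_i$ consist of the edges of $E_i$ inside $V_i$, and set $E_{i+1}=E_i\setminus H_i$.
>
> **Output:** the space $\mathcal U_\alpha$ of all $u\in\mathbb R^E$ that agree on each $H_i$ with some gradient $\nabla g_i$.

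We also write $\mathcal U_0=\{\nabla g:g\in\mathbb R^n\}$. Given a subspace $\mathcal U\subseteq\mathbb R^E$ with orthogonal projection $\Pi$, define $Z_t\in\mathcal U$ by
$$\langle u,Z_t\rangle=(y_t-\tfrac12)\,u_{e_t}\qquad\text{for all }u\in\mathcal U.\tag{3}$$
For $\mathcal U=\mathcal U_\alpha$, a sum of the $Z_t$ depends on the data only through the Borda counts within the pieces.

> **Algorithm 2: Scan.**
>
> **Input:** the data and $\mathcal U$. Set $\ell=\lceil20\log(Tn)\rceil$.
>
> 1. For all powers of two $1\le h\le m$ and all integers $t\in[2\ell m,T-2\ell m]$:
>    - Cut each of $(t-2\ell m,t-\ell m]$ and $(t+\ell m,t+2\ell m]$ into $\ell$ blocks of length $m$. Let $U_i$ be the mean of $Z$ on the $i$th right block minus its mean on the $i$th left block.
>    - Form $U_i'$ in the same way from $(t-\ell h,t]$ and $(t,t+\ell h]$, with blocks of length $h$.
>    - Flag the integer interval $(t-\ell h,t+\ell h)$ if $\langle U_i,U_i'\rangle>4\|U_i\|_2/\sqrt h$ for at least $\ell/2$ indices $i$.
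> 2. Until no flagged interval is left, select a shortest one and remove all flagged intervals that meet it.
>
> **Output:** the midpoints $\hat\eta_1<\dots<\hat\eta_{\hat K}$ of the selected intervals.

**Assumption 1 (Signal-to-noise ratio).** For some $\mathcal B_T$ larger than a sufficiently large absolute constant,
$$\Delta\varepsilon^2\ge\mathcal B_T\,W^2\sqrt n\,\log^{3/2}(Tn).$$

**Theorem 1.** *Run Algorithm 2 with $\mathcal U_\alpha$, where $\alpha=2\sqrt{\log(2/\varepsilon)/\log n}$. Under Assumption 1, with probability at least $1-(Tn)^{-2}$,*
$$\hat K=K,\qquad\max_{k\in[K]}|\hat\eta_k-\eta_k|\le C\left\{\frac{W\log(Tn)}{\varepsilon^2}+\frac{W^4\,n\log^3(Tn)}{\Delta\varepsilon^4}\right\}.\tag{4}$$

The right side of (4) is $O(\Delta/\mathcal B_T)$, so the estimator is consistent when $\mathcal B_T\to\infty$. If $\varepsilon=n^{-o(1)}$ and $\log T=n^{o(1)}$, the required spacing is $n^{1/2+o(1)}$. The proof uses only that $\psi$ is nondecreasing, so it also covers the Thurstone model.

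**Remark 2 (On computation).** The procedure needs the target size $\varepsilon$, but not $K$ or $\Delta$. Algorithm 2 runs in polynomial time. Algorithm 1 is run once, before any data are seen, by exhaustive search. We do not claim a polynomial-time implementation of it.

The factor $W$ disappears if either obstacle is removed.

**Theorem 2.** *Run Algorithm 2 with $\mathcal U_0$, and consider either of the following cases.*

*(a) The graph is arbitrary and $\|\theta^*(t)\|_\infty\le B$ for all $t$. Set $\gamma^2=2p_{lb}\varepsilon^2$.*

*(b) The graph is complete and the scores are arbitrary. Set $\gamma=\varepsilon^2/12$.*

*If $\Delta\gamma^2\ge C\sqrt n\log(Tn)$, then with probability at least $1-(Tn)^{-2}$,*
$$\hat K=K,\qquad\max_{k\in[K]}|\hat\eta_k-\eta_k|\le C\left\{\frac{\log(Tn)}{\gamma^2}+\frac{n\log^2(Tn)}{\Delta\gamma^4}\right\}.$$

Our last theorem shows that these two cases have no common generalization of the same form.

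**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and define $W_-$ in either of two ways.*

*(a) If $n^{-1/500}\le\varepsilon\le(\log_2n)^{-72}$, let $W_-=W^{c/\sqrt{\log\tau}}$, where $\tau=\log n/\log(1/\varepsilon)$.*

*(b) If $\varepsilon\le2^{-72}$, let $W_-=\exp\{(\log n)^{c/\log\log\log n}\}$.*

*Then there is a connected graph on $n$ vertices for which both statements below hold.*

*(i) Let $T=2\Delta$ and $\Delta\le W_-\sqrt n$. Consider testing "no change" against "one change of size at least $\varepsilon$, at time $\Delta$". For every test, the two worst-case error probabilities sum to at least $0.9$.*

*(ii) Let $T=3\Delta\le n^{5/8}$. For every estimator $\hat\eta$, there is a model with $K=1$, spacing at least $\Delta$ and jump size at least $\varepsilon$ under which*
$$\mathbb P\left(|\hat\eta-\eta_1|\ge\tfrac12\min\{\Delta,\;W_-^2\,n/\Delta\}\right)\ge0.4.$$

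**Remark 3 (On sharpness).** Let $\Delta^*(n,\varepsilon)$ be the least $\Delta$ for which the problem in (i) can be solved with total error at most $1/2$ on every connected graph with $n$ vertices. In the range (a), Theorems 1 and 3 give
$$c\,\sqrt{\frac{\log n\,\log(1/\varepsilon)}{\log\log n}}\;\le\;\log\frac{\Delta^*(n,\varepsilon)}{\sqrt n}\;\le\;C\sqrt{\log n\,\log(1/\varepsilon)}.$$
By (b), for fixed $\varepsilon\le2^{-72}$ the ratio $\Delta^*/\sqrt n$ exceeds every power of $\log n$. Part (ii) shows that for $\varepsilon=n^{-o(1)}$, in the range where both theorems apply, the worst-case localization error is $n^{1+o(1)}/\Delta$.

**Remark 4 (On the hard instances).** We start from a Markov chain on labels with $d$ coordinates, which resamples some coordinates at each step. On this chain we build two BTL models that are far apart, although their Borda scores agree to a precision doubly exponential in $d$. An observer who saw the labels could sort the edges by which coordinates change, and so undo the cancellation. We therefore hide the labels in a graph of matrices or tensors, where almost any two edges at a vertex behave as independent steps of the chain.

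## 4 Conclusions

Up to logarithmic factors, an arbitrary graph with bounded scores, or the complete graph with arbitrary scores, costs at most a polynomial in $1/\varepsilon$ beyond $\sqrt n$ comparisons. An arbitrary graph with arbitrary scores can cost more than any polynomial in $1/\varepsilon$ and $\log n$. The cost is still $n^{o(1)}$ when $\varepsilon=n^{-o(1)}$. Our results are theoretical, and the constants in Theorem 3 make it an asymptotic statement.

Three questions remain open. The first is to close the gap of $\sqrt{\log\log n}$ in Remark 3. The second is the order of $\log(\Delta^*/\sqrt n)$ for constant $\varepsilon$, where our bounds are further apart. The third is whether a suitable partition can be computed in polynomial time.

## A Appendix: Proof

Section A.1 derives the theorems from four propositions, which are proved in Section A.2. Section A.3 contains the constructions behind the lower bound.

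### A.1 Proof of main theorems

**Proof of Theorem 1.** Our choice of $\alpha$ gives $n^\alpha=W^2$ and $(2/\varepsilon)^{1/\alpha}=W^{1/2}$. By Proposition 2, $\dim\mathcal U_\alpha\le3W^2n\log n$ and $\|\Pi F_k\|_2^2\ge\varepsilon^2/(36W)$. Now apply Proposition 1. ∎

**Proof of Theorem 2.** We have $\dim\mathcal U_0=n-1$, so by Proposition 1 it suffices to show that $\|\Pi F_k\|_2\ge\gamma$.

(a) Let $u=\nabla(\theta^*(\eta_k+1)-\theta^*(\eta_k))\in\mathcal U_0$. By the mean value theorem, $(F_k)_e=w_eu_e$ with $p_{lb}/2\le w_e\le1/4$. Hence $\langle F_k,u\rangle$ is at least $4\|F_k\|_2^2$ and also at least $p_{lb}\|u\|_2^2/2$. Multiplying the two bounds gives
$$\|\Pi F_k\|_2^2\ge\langle F_k,u\rangle^2/\|u\|_2^2\ge2p_{lb}\|F_k\|_2^2\ge2p_{lb}\varepsilon^2.$$

(b) On the complete graph, $e_1(V)/|V|^2=(1-1/|V|)/2$ is largest at $V=[n]$. Thus $\mathcal U_1=\mathcal U_0$, and Proposition 2 applies with $\alpha=1$. ∎

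**Proof of Theorem 3.** By Proposition 4, it suffices to choose the parameters in Proposition 3 so that
$$|V|\le n^{1/8},\qquad\varepsilon_*\ge\max\{\varepsilon,n^{-1/2}\},\qquad\beta^{-1/2}\ge W_-.$$

(a) We use family (A). Put $\Lambda=\log_2n$, $A=\log_2(1/\varepsilon)$ and $d_0=\lceil\log_2\tau\rceil$. The hypotheses give $\tau=\Lambda/A\ge500$ and $A\ge72\log_2\Lambda\ge72d_0$. Hence $\nu=\lfloor A/(72d_0)\rfloor$ satisfies $\nu\ge1$, $\nu\ge A/(144d_0)$ and $2^{15}\nu\le\Lambda$.

Let $d\ge1$ be the largest integer for which $s=(3/2)^{d-1}$ satisfies $2^{15}\nu s^2\le\Lambda$. Then $|V|\le n^{1/8}$. Moreover,
$$(9/4)^{d-1}=s^2\le144\,d_0\tau/2^{15}\le d_02^{d_0}/8<(9/4)^{d_0}.$$
So $d\le d_0$, and $\varepsilon_*=2^{-72d\nu}\ge\varepsilon$. Maximality of $d$ gives $s>\sqrt{\Lambda/\nu}/272$, and therefore
$$\log_2(1/\beta)=30\nu s\ge\frac1{110}\sqrt{\Lambda A/d_0}.$$
This yields $\beta^{-1/2}\ge W^{c/\sqrt{\log\tau}}$.

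(b) We use family (B) with $d=\lfloor c_1\log\log n/\log\log\log n\rfloor$. For small $c_1$ and large $n$ we have $\log\log|V|\le\frac12\log\log n$, so $|V|\le n^{1/8}$. Also $\varepsilon_*=2^{-72}$, and
$$\log\beta^{-1/2}\ge(3/2)^{d+1}\ge(\log n)^{c/\log\log\log n}.\qquad∎$$

### A.2 Main propositions

**Proposition 1 (The scan).** *Let $D=\dim\mathcal U\ge1$, and suppose that $\|\Pi F_k\|_2\ge\gamma$ for all $k$, where $\gamma\in(0,1]$. If $\Delta\gamma^2\ge C\sqrt D\log(Tn)$, then with probability at least $1-(Tn)^{-2}$ Algorithm 2 gives $\hat K=K$ and*
$$\max_k|\hat\eta_k-\eta_k|\le C\left\{\frac{\log(Tn)}{\gamma^2}+\frac{D\log^2(Tn)}{\Delta\gamma^4}\right\}.$$

*Proof.* By (3), the $Z_t$ are independent, with mean $\Pi(P(\theta^*(t))-\frac12)$ and covariance at most the identity on $\mathcal U$. For a fixed triple $(t,m,h)$, the vectors $U_i$ and $U_i'$ use disjoint blocks, so they are all independent.

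*False flags.* Suppose that $(t-\ell h,t+\ell h)$ contains no change point. Given $U_i$, the variable $\langle U_i,U_i'\rangle$ has mean zero and variance at most $2\|U_i\|_2^2/h$. So index $i$ passes the threshold with probability at most $1/8$. By Hoeffding's inequality, the triple raises a flag with probability at most $e^{-9\ell/32}\le(Tn)^{-5}$.

*True flags.* Let $m$ be the largest power of two with $2\ell m\le\Delta$. Let $h$ be the smallest power of two with
$$h\ge2^{11}\left(\gamma^{-2}+D/(m\gamma^4)\right).$$
For $C$ large we have $m\gamma^2\ge2^{14}\sqrt D$, and so $h\le m/2$.

Take $t=\eta_k$, and put $g=\|\Pi F_k\|_2$ and $\sigma^2=g^2/h+D/(mh)$. Then $\sigma^2\le2^{-11}g^4$. Both $U_i$ and $U_i'$ have mean $\Pi F_k$, so $\mathbb E\langle U_i,U_i'\rangle=g^2$. Moreover,
$$\mathrm{Var}\langle U_i,U_i'\rangle\le\frac{2g^2}h+\frac{2g^2}m+\frac{4D}{mh}\le4\sigma^2,\qquad\frac{\mathbb E\|U_i\|_2^2}h\le2\sigma^2.$$
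Index $i$ fails only if $\langle U_i,U_i'\rangle\le g^2/2$ or $4\|U_i\|_2/\sqrt h>g^2/2$. By Chebyshev's and Markov's inequalities, this has probability at most $144\sigma^2/g^4<1/8$. Hence $I_k=(\eta_k-\ell h,\eta_k+\ell h)$ is flagged except with probability $(Tn)^{-5}$.

*Selection.* There are at most $T^3$ triples. So with probability at least $1-(Tn)^{-2}$, every flagged interval contains a change point and every $I_k$ is flagged.

On this event, $I_k$ meets a selected interval that is no longer than itself. That interval lies in $(\eta_k-3\ell h,\eta_k+3\ell h)$. Since $3\ell h\le\Delta$, it contains $\eta_k$ and no other change point. Selected intervals are disjoint and each contains a change point, so exactly $K$ are selected. The error is at most $\ell h$, which gives the stated bound because $m>\Delta/(4\ell)$. ∎

**Proposition 2 (Local Borda counts retain the signal).** *For every $\alpha>0$ we have $\dim\mathcal U_\alpha\le3n^{1+\alpha}\log n$. If $F=P(\theta)-P(\theta')$ satisfies $\|F\|_1\ge\varepsilon$, then its projection on $\mathcal U_\alpha$ satisfies*
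$$\|\Pi F\|_2\ge\frac\varepsilon6\left(\frac\varepsilon2\right)^{1/\alpha}.$$

*Proof.* Comparing $V_i$ with $[n]$ gives $|V_i|\le|V_i|^{1+\alpha}\le n^{1+\alpha}|H_i|/|E_i|$. Since $|H_i|=|E_i|-|E_{i+1}|$,
$$\dim\mathcal U_\alpha\le\sum_i|V_i|\le n^{1+\alpha}\sum_{j=1}^{|E|}\frac1j\le3n^{1+\alpha}\log n.$$

Let $\delta=\theta-\theta'$ and $L=\lceil2(2/\varepsilon)^{1/\alpha}\rceil$. Sort $V_i$ by increasing $\delta$, and cut it into at most $L$ consecutive blocks of size at most $\lceil|V_i|/L\rceil$. Let $g_i(x)$ be the index of the block containing $x$, and let $u\in\mathcal U_\alpha$ equal $\nabla g_i$ on $H_i$. Then $\|u\|_2\le L$.

Because $\psi$ is nondecreasing, $\delta_x\ge\delta_y$ implies $F_{xy}\ge0$, and $\delta_x\le\delta_y$ implies $F_{xy}\le0$. Hence $u_eF_e\ge|F_e|$ on edges that join different blocks of their piece, and $u_e=0$ on the other edges.

If $|V_i|\le L$, no edge of $H_i$ lies inside a block. Otherwise each block $S$ has $|S|\le2|V_i|/L$, and by the choice of $V_i$ it spans at most
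$$|H_i|\left(\frac{|S|}{|V_i|}\right)^{1+\alpha}\le|H_i|\,\frac{|S|}{|V_i|}\left(\frac2L\right)^\alpha$$
edges of $H_i$. So at most a fraction $(2/L)^\alpha\le\varepsilon/2$ of all edges lie inside blocks. Since $|F_e|\le1$, we get $\langle u,F\rangle\ge\varepsilon/2$, and thus $\|\Pi F\|_2\ge\varepsilon/(2L)$. Finally, $L\le3(2/\varepsilon)^{1/\alpha}$. ∎

**Proposition 3 (Nearly uncorrelated changes).** *Let $d\ge1$ be an integer and $s=(3/2)^{d-1}$. Consider either of two families of parameters.*

*(A) For an integer $\nu\ge1$, let $\beta=2^{-30\nu s}$ and $\varepsilon_*=2^{-72d\nu}$.*

*(B) Let $\beta=2^{-30s}$ and $\varepsilon_*=2^{-72}$.*

*There are a regular graph $H=(V,E_H)$ of degree at least $1/(2\beta^2)$ and a finitely supported random pair $\theta^+,\theta^-\in\mathbb R^V$ such that $G=P(\theta^+)-P(\theta^-)$ satisfies*
$$\mathbb E|G_e|\ge5\varepsilon_*\ \text{ for all }e\in E_H,\qquad\frac1{|E_H|^2}\sum_{e,e'\in E_H}\bigl|\mathbb E[G_eG_{e'}]\bigr|\le\frac{10\beta^2}{|V|}.\tag{5}$$
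*In family (A), $\log_2|V|\le2^{12}\nu s^2$. In family (B), $\log\log|V|\le Cd\log(2d)$.*

*Proof.* We use the label chain $R$ of Section A.3 with the following parameters.

- In family (A), take $q=2^\nu$, $\rho_j=1-1/q$, $b=30\nu$ and $p=q^{-d}$.
- In family (B), take $\rho_j=2^{-k_j}$ with $k_j=\lceil\log_2(2j^2)\rceil$, $b=30$ and $p=1/2$.

Condition (7) of Lemma 2 holds in (A) because every factor is at least $1/q$. It holds in (B) because $k_j\le2j-1$ and $\sum_{j\ge2}\rho_j\le1/2$. In both families, $\beta=2^{-bs}$ and $p^22^{-2b}\ge2^{10}\varepsilon_*$.

Take $\vartheta^+,\vartheta^-$ and $\Phi$ from Lemma 2, and take $H$ and the random labels $a(X)$ from Lemma 3. A triple $(X,Y,Y')$ with $Y=Y'$ is never good, so the degree of $H$ is at least $1/(2\beta^2)$. Give each vertex an independent uniform sign $\sigma_X$, and set
$$\theta^\pm_X=\lambda\sigma_X+\vartheta^{\pm\sigma_X}_{a(X)}.$$
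Regard $G$ as an antisymmetric function of ordered pairs of adjacent vertices. As $\lambda\to\infty$,
$$G(X,Y)\longrightarrow\frac{\sigma_X+\sigma_Y}2\,\Phi(a(X),a(Y)).$$
It suffices to prove (5) with strict inequalities for this limit.

First, $\mathbb E|G_e|\ge p^22^{-2b}/200>5\varepsilon_*$. Next, averaging over the signs gives $\mathbb E[G_eG_{e'}]=0$ whenever $e$ and $e'$ are disjoint. For a good triple $(X,Y,Y')$, Lemma 2 gives
$$\mathbb E[G(X,Y)G(X,Y')]=\frac1{4N_d}\sum_a\Bigl(\sum_{a'}R(a,a')\Phi(a,a')\Bigr)^2\in[0,\beta^2/4].$$

Draw two independent uniform edges and orient them at random. They meet only if one of four pairs of endpoints coincides. Each coincidence has probability $1/|V|$, and conditionally on it the two edges form the random triple of Lemma 3. So the average in (5) is at most $(4/|V|)(\beta^2/4+2\beta^2)=9\beta^2/|V|$. ∎

**Proposition 4 (Indistinguishability).** *In the setting of Proposition 3, suppose that $|V|\le n^{1/8}$, $\varepsilon_*\ge n^{-1/2}$ and $n\ge n_0$. Then statements (i) and (ii) of Theorem 3 hold on some connected graph with $n$ vertices, for all $\varepsilon\le\varepsilon_*$ and $1\le W_-\le\beta^{-1/2}$.*

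*Proof.* Take $J=\lfloor(n-1)/|V|\rfloor$ disjoint copies of $H$, and add isolated vertices to reach $n-1$ vertices. Join a last vertex, the hub, to all the others. Then $J|V|\ge n/2$, and at least half of the edges lie in the copies.

Independently for each copy, draw $(\theta^+,\theta^-)$ and a uniform sign $\xi$. Let $\mathbb P_\eta$ be the law of the data when each copy has scores $\theta^\xi$ up to time $\eta$ and $\theta^{-\xi}$ afterwards. Thus $\mathbb P_T$ is a mixture of models with no change.

The remaining vertices have constant scores. We make the hub's score so large that it wins all its comparisons with probability at least $0.999$. Treating its wins as certain changes the total variation distances below by at most $0.002$.

*The jump is large.* The averages of $|G_e|$ over the individual copies are independent, lie in $[0,1]$, and have a common mean $\mu\ge5\varepsilon_*$. By Chebyshev's inequality, their average is below $\mu/2$ with probability at most $4/(J\mu)\le0.01$. Outside this event the jump has size at least $\mu/4\ge\varepsilon_*$.

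*The laws are close.* Let $\eta<\eta'=\eta+h\le T\le n^{5/8}$. Condition on the sampled edges, which have the same law under $\mathbb P_\eta$ and $\mathbb P_{\eta'}$. The outcomes in different copies are then independent, so the total variation distance is at most the sum of the distances in the copies.

A copy contributes zero if it has no comparison during $(\eta,\eta']$. By the symmetry of $\xi$, it also contributes zero if it has only one comparison in total.

Suppose that a copy has exactly two comparisons, on edges $e$ and $e'$. The joint law of the two outcomes depends only on whether they use the same score vector, and their marginals do not depend on this. The probabilities that both outcomes equal 1 differ between the two cases by
$$\mathbb E\bigl[P(\theta^\xi)_e\bigl(P(\theta^\xi)_{e'}-P(\theta^{-\xi})_{e'}\bigr)\bigr]=\tfrac12\mathbb E[G_eG_{e'}].$$
So the copy contributes at most $|\mathbb E[G_eG_{e'}]|$. A copy with three or more comparisons contributes at most 1.

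We now sum over pairs and triples of times that include a time in $(\eta,\eta']$. By (5),
$$\mathrm{TV}(\mathbb P_\eta,\mathbb P_{\eta'})\le0.002+\frac{hT}J\cdot\frac{10\beta^2}{|V|}+\frac{hT^2}{J^2}\le0.002+\frac{28\,hT\beta^2}n.\tag{6}$$
The last step uses $T/J^2\le4n^{-9/8}\le8\beta^2/n$, which follows from $1/(2\beta^2)\le|V|\le n^{1/8}$.

*Conclusion.* For (i), take $\eta=\Delta$ and $\eta'=T=2\Delta$. Here $T\le n^{5/8}$, because $W_-\le(2n^{1/8})^{1/4}$. For (ii), take $\eta=\Delta$ and $h=\min\{\Delta,\lceil W_-^2n/\Delta\rceil\}$. In both cases $hT\le6W_-^2n\le6n/\beta$. As $\beta\le2^{-30}$, the distance in (6) is less than $0.01$.

After discarding the event that the jump is too small, the two errors in (i) sum to at least $0.98$. In (ii), the events $\{|\hat\eta-\eta|<h/2\}$ and $\{|\hat\eta-\eta'|<h/2\}$ are disjoint. So the worst-case failure probabilities at the two locations sum to at least $0.97$, and one of them exceeds $0.4$. ∎

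### A.3 Technical lemmas

Given integers $M_1,\dots,M_d\ge2$, put $\mathcal A_j=[M_1]\times\dots\times[M_j]$ and $N_j=|\mathcal A_j|$. The elements of $\mathcal A_d$ are called *labels*. The *level* of two distinct labels is the last coordinate in which they differ. We write $a\prec a'$ if $a$ is smaller in that coordinate.

Given $\rho_1,\dots,\rho_d\in(0,1)$, the *label chain* $R$ acts independently on the coordinates. It resamples coordinate $j$ uniformly with probability $\rho_j$, and keeps it otherwise. The matrix $R$ is symmetric and has positive entries.

A *flow* is a function $f\ge0$ on ordered pairs of labels, supported on the pairs $a\prec a'$. Its divergence is $\operatorname{div}f(a)=\sum_{a'}(f(a,a')-f(a',a))$.

**Lemma 1 (A large flow with small divergence).** *Let $b\ge30$ and $d\ge1$ be integers, and put $\beta=2^{-b(3/2)^{d-1}}$. There are $M_1,\dots,M_d$ and a flow $f$ such that:*

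1. *$f(a,a')\le2^{-j^2}/N_j$ for every pair of level $j$;*
2. *$|\operatorname{div}f|\le\beta$;*
3. *$N_d^{-1}\sum_{a,a'}f(a,a')\ge2^{-b-2}$.*

*Proof.* Set $b_1=b$, $b_j=\lceil3b_{j-1}/2\rceil$, $\beta_j=2^{-b_j}$ and $\pi_j=2^{-1-j(j-1)/2}$. We construct by induction a flow $f_j$ on $\mathcal A_j$ that satisfies item 1. Its divergence will equal $\pm\beta_j$ on disjoint sets $S_j^\pm$, each of size $\pi_jN_j$, and zero elsewhere. Item 2 then follows from $\beta_d\le\beta$.

For $j=1$, take $M_1=2$ and $f_1(1,2)=\beta_1$.

For $j\ge2$, let $L=\beta_{j-1}/(2\beta_j)$, which is a positive integer, and let $M_j=2^jL$. Define
$$c_i=\min\{1,\;i/L,\;(M_j-i)/L\},\qquad0\le i\le M_j.$$
On $\mathcal A_{j-1}\times\{i\}$, place the flow $\frac12(c_{i-1}+c_i)f_{j-1}$. For $1\le i<M_j$, also send the amount $c_i\beta_{j-1}/(\pi_{j-1}N_{j-1})$ from each point of $S_{j-1}^-\times\{i\}$ to each point of $S_{j-1}^+\times\{i+1\}$.

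The divergence at $(a,i)$ is $\frac12(c_i-c_{i-1})\beta_{j-1}$ if $a\in S_{j-1}^+\cup S_{j-1}^-$, and zero otherwise. This quantity equals $\beta_j$ for the first $L$ indices $i$, equals $-\beta_j$ for the last $L$, and vanishes in between. So the sets $S_j^\pm$ have relative size $2\pi_{j-1}2^{-j}=\pi_j$, as required.

Pairs of level below $j$ satisfy item 1 because $c_i\le1$. A pair of level $j$ carries at most
$$\frac{\beta_{j-1}}{\pi_{j-1}N_{j-1}}=\frac{\beta_{j-1}^2}{\beta_j\pi_jN_j}\le\frac{2^{-\lfloor b_{j-1}/2\rfloor+j^2}}{N_j}\le\frac{2^{-j^2}}{N_j}.$$
Here we used $\pi_j\ge2^{-j^2}$, and $b_{j-1}\ge30(3/2)^{j-2}\ge4j^2$ for all $j\ge2$.

Finally, the weights $\frac12(c_{i-1}+c_i)$ have average $1-2^{-j}$. The quantity in item 3 is therefore at least $\frac12\beta_1\prod_{j\ge2}(1-2^{-j})\ge2^{-b-2}$. ∎

The flow of Lemma 1 need not be a difference of two BTL models. The next lemma replaces it by one that is.

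**Lemma 2 (From flows to BTL models).** *In the setting of Lemma 1, suppose that for some $p\in(0,1]$,*
$$\prod_{i\le j}\rho_i\prod_{j<i\le d}(1-\rho_i)\ge p\,2^{-j^2}\qquad\text{for all }j\in[d].\tag{7}$$
*Then there are $\vartheta^+,\vartheta^-\in\mathbb R^{\mathcal A_d}$ such that $\Phi(a,a')=\psi(\vartheta^+_a-\vartheta^+_{a'})-\psi(\vartheta^-_a-\vartheta^-_{a'})$ satisfies*
$$\max_a\Bigl|\sum_{a'}R(a,a')\Phi(a,a')\Bigr|\le\beta,\qquad\frac1{N_d}\sum_{a,a'}R(a,a')|\Phi(a,a')|\ge\frac{p^22^{-2b}}{100}.$$

*Proof.* Sums without an index run over the pairs $a\prec a'$. Put $w=R/N_d$, so that $\sum w\le1/2$. By (7), $R(a,a')\ge p2^{-j^2}/N_j$ for pairs of level $j$. Hence $g=pf/(2R)$ takes values in $[0,1/2]$, and $\sum wg\ge p2^{-b}/8$.

Let $\vartheta^-_a$ be $\lambda$ times the position of $a$ in the order $\prec$, where $\lambda>0$ will be taken large. For $a\prec a'$, define
$$Q(a,a')=\psi(\vartheta^-_a-\vartheta^-_{a'}),\qquad\tilde P=Q+g.$$
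Then $Q\le e^{-\lambda}$ and $0<\tilde P<1$. Let $\vartheta^+$ minimize the cross-entropy
$$\mathcal L(\vartheta)=\sum w\left[\log\bigl(1+e^{\vartheta_a-\vartheta_{a'}}\bigr)-\tilde P(a,a')(\vartheta_a-\vartheta_{a'})\right].$$
A minimizer exists because $\mathcal L$ is coercive modulo constant vectors. Write $P(a,a')=\psi(\vartheta^+_a-\vartheta^+_{a'})$, so that $\Phi=P-Q$.

The first-order conditions say that the signed flow $w(P-\tilde P)$ has zero divergence. Since $\Phi$ is antisymmetric and $R$ is symmetric, it follows that
$$\sum_{a'}R(a,a')\Phi(a,a')=\frac p2\operatorname{div}f(a).$$
This proves the first claim.

The same conditions give $\sum w(P-\tilde P)(\vartheta^+_a-\vartheta^+_{a'})=0$. Let $\mathsf h$ be the binary entropy in nats. Since cross-entropy dominates entropy,
$$\sum w\,\mathsf h(P)=\mathcal L(\vartheta^+)\ge\sum w\,\mathsf h(\tilde P).$$
We have $\mathsf h(x)\le2\sqrt x$ on $[0,1]$ and $\mathsf h(x)\ge x$ on $[0,1/2]$. By the Cauchy–Schwarz inequality, the left side is at most $(2\sum wP)^{1/2}$. As $\lambda\to\infty$, the right side tends to $\sum w\,\mathsf h(g)\ge p2^{-b}/8$. Therefore
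$$2\sum w|P-Q|\ge2\sum wP-e^{-\lambda}\ge\frac{p^22^{-2b}}{64}-o(1),$$
which proves the second claim for large $\lambda$. ∎

**Lemma 3 (Hiding the labels).** *In either family of Proposition 3, take the probabilities $\rho_j$ specified in its proof. There is a regular simple graph $H$, whose vertex set $V$ obeys the size bound of that proposition, and a random map $a:V\to\mathcal A_d$ with two properties.*

1. *For every edge $\{X,Y\}$, the label $a(X)$ is uniform, and given $a(X)$ the label $a(Y)$ has law $R(a(X),\cdot)$.*
2. *Call $(X,Y,Y')$ good if $Y$ and $Y'$ are distinct neighbors of $X$ whose labels are conditionally independent given $a(X)$. If $X$ is uniform and $Y,Y'$ are independent uniform neighbors of $X$, the triple is good with probability at least $1-2\beta^2$.*

*Proof.* **Family (A).** Let $r=1+\lceil60s\rceil\le62s$, so that $q^{1-r}\le\beta^2$. Take $V=\mathbb F_q^{r\times r}$, and join two matrices if their difference has rank one. Then $\log_2|V|=\nu r^2\le2^{12}\nu s^2$.

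Independently for each $j$, draw a uniform vector $\omega_j\in\mathbb F_q^r$ and an independent uniformly random function $\phi_j:\mathbb F_q^r\to[M_j]$. Set
$$a(X)_j=\phi_j(X\omega_j).$$

A uniform neighbor of $X$ is $Y=X+uv^\top$, with $u$ and $v$ independent uniform nonzero vectors. We have $Y\omega_j=X\omega_j+(v^\top\omega_j)u$, and for fixed $v\ne0$ the scalar $v^\top\omega_j$ is uniform. So coordinate $j$ is kept with probability $1/q$. Otherwise $\phi_j$ is evaluated at a new point and returns a fresh uniform value. This proves item 1.

Let $Y'=X+u'v'^\top$. With probability at least $1-2q^{1-r}$, both pairs $u,u'$ and $v,v'$ are linearly independent. Fix such vectors. Then $v^\top\omega_j$ and $v'^\top\omega_j$ are independent. When both are nonzero, the points $X\omega_j$, $Y\omega_j$ and $Y'\omega_j$ are distinct. Hence $a(Y)$ and $a(Y')$ are independent steps of the chain from $a(X)$, and the triple is good.

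**Family (B).** Let $k=k_d$ and $r=\lceil60s\rceil+k$, and take
$$V=\prod_{j=1}^d(\mathbb F_2^r)^{\otimes(k_j+1)}.$$
Then $\log_2|V|\le dr^{k+1}$, so $\log\log|V|\le Cd\log(2d)$. For all nonzero $u,v_1,\dots,v_k\in\mathbb F_2^r$, join $X$ to
$$X+\bigl(u\otimes v_1\otimes\dots\otimes v_{k_j}\bigr)_{j\le d}.$$
Distinct tuples give distinct neighbors, because a nonzero pure tensor over $\mathbb F_2$ determines its factors.

Draw independent uniform vectors $\omega_{ji}\in\mathbb F_2^r$ for $j\le d$ and $i\le k_j$, and independent uniformly random functions $\phi_j:\mathbb F_2^r\to[M_j]$. To define $a(X)_j$, contract the last $k_j$ modes of $X_j$ against $\omega_{j1},\dots,\omega_{jk_j}$, and apply $\phi_j$ to the resulting vector.

Along an edge, the argument of $\phi_j$ changes by $u\prod_{i\le k_j}v_i^\top\omega_{ji}$. This is nonzero with probability $2^{-k_j}=\rho_j$, which proves item 1.

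For two independent uniform neighbors, we have $u\ne u'$ and $v_i\ne v_i'$ for all $i$, except with probability at most $(k+1)2^{1-r}\le2\beta^2$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the two resampling events for coordinate $j$ are independent, and when both occur the three arguments of $\phi_j$ are distinct. The triple is therefore good. ∎
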